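\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\tr}[1]{{\rm tr}\left[#1\right]}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\dist}{{\rm dist}}
\newcommand{\Dd}{D^{\downarrow}}

\title{\Large\textbf{Sharp finite-size corrections to Landauer's Principle\\ for conducting spin chains and a model of coexisting phases}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

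\begin{abstract}
We determine the leading finite-size correction to Landauer's bound for classes of reservoirs with a fixed local Hamiltonian. The initial and final system states are fixed and of full rank, and the heat is minimized over all joint unitaries. If the rescaled energy distribution of the reservoir converges, and its moments and spectral form factor obey suitable bounds, the correction is $(\Delta S)^2/2$ times the Fisher information of that distribution. We verify these conditions, at every positive temperature, for translation-invariant nearest-neighbour quantum spin chains that transport energy at some power-law rate or have a non-recurrent local observable. The correction is then $(\Delta S)^2/2C$, with $C$ the heat capacity. For the Heisenberg and transverse-field Ising chains this holds unconditionally. When $\Delta S\neq0$, no translation-invariant nearest-neighbour chain of $n$ sites does better than order $1/n$. In two dimensions, by contrast, an explicit nearest-neighbour model at its coexistence temperature and with an antiperiodic boundary condition attains the optimal order $1/n^2$.
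\end{abstract}

\tableofcontents

\section{Introduction}
Landauer's Principle \cite{landauer} states that lowering the entropy of a memory by $\Delta S$ sends heat $\Delta Q\geq\Delta S/\beta$ into a reservoir at inverse temperature $\beta$. Reeb and Wolf \cite{rw} gave it a precise setting and showed that a finite reservoir must absorb strictly more. For $\Delta S\geq0$ and a reservoir of dimension $d$ they found
\begin{equation}\label{rwbound}
\beta\Delta Q~\geq~\Delta S+\frac{2(\Delta S)^2}{\log^2(d-1)+4}~.
\end{equation}
For $n$ particles this correction is of order $1/n^2$, whereas the stepwise processes in \cite{rw} achieve order $1/n$. Lipka-Bartosik and Perarnau-Llobet \cite{lp} later reached the order $1/n^2$ by prescribing all $2^n$ energy levels of an $n$-qubit reservoir. They asked which reservoirs allow such an advantage, and what locally interacting ones can do.

In these constructions the spectrum is designed for the task. The reservoir of Landauer's argument, however, is a given piece of matter. How much heat must \emph{it} absorb? We know of no interacting local Hamiltonian for which the leading correction has been determined. The difficulty is that the answer depends on the many-body spectrum at an energy resolution which shrinks as the reservoir grows.

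\medskip

Throughout, the initial and final system states are fixed and of full rank, and $\Delta Q_{\min}$ is the least heat over all joint unitaries. Our first main result (Theorem \ref{thmfisher}) concerns reservoirs for which $\beta(H-\av H)/w$ has a limiting density $f$ as a scale $w$ diverges. Under a moment bound and a bound on the spectral form factor,
\begin{equation}\label{introfisher}
\beta\Delta Q_{\min}~=~\Delta S+\frac{(\Delta S)^2}{2w^2}\int\frac{f'(u)^2}{f(u)}\,du+o(w^{-2})~.
\end{equation}
The relevant property of the reservoir is thus a Fisher information, and the two system states enter only through $\Delta S$.

Our second main result (Theorem \ref{thmchain}) treats translation-invariant nearest-neighbour quantum spin chains at any positive temperature. If the chain conducts energy at some power-law rate, or has a local observable that does not recur, then
\begin{equation}\label{introchain}
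\beta\Delta Q_{\min}~=~\Delta S+\frac{(\Delta S)^2}{2C_n}+o(1/n)~,
\end{equation}
where $C_n$ is the heat capacity of $n$ sites. We verify the hypothesis for the Heisenberg and transverse-field Ising chains. Some hypothesis is needed, since a classical Ising reservoir in general does not approach Landauer's bound at all (Example \ref{exising}). The main technical step is to show that the spectral form factor stays superpolynomially small until times beyond $\sqrt n$.

Our third main result (Theorem \ref{thmplane}) is that the order $1/n^2$ in (\ref{rwbound}) is attained by a fixed, bounded nearest-neighbour interaction in two dimensions. The reservoir is held at a first-order transition, and an antiperiodic boundary condition forces a mobile interface into it, as in a mixture of ice and water. With a periodic boundary condition the same material has three times the heat capacity, yet its correction is at least of order $1/n$ when $\Delta S\neq0$.

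Section \ref{secvar} reduces the optimization over unitaries to a problem about sorted eigenvalues. Sections \ref{secfisher}--\ref{secplane} prove the three results. Auxiliary estimates are in the appendices.

\section{Setup and notation}

\subsection{Setup of the process}
We use the setting of \cite{rw}. A system $S$ of dimension $m$ starts in a state $\rho$, uncorrelated with a reservoir $R$ of dimension $d<\infty$ in the thermal state $\tau=e^{-\beta H}/\tr{e^{-\beta H}}$, where $0<\beta<\infty$. A process is a unitary $U$ on $SR$. It produces the state $\rho'_{SR}=U(\rho\otimes\tau)U^\dagger$ and the heat $\Delta Q=\tr{H(\rho'_R-\tau)}$. For a target state $\sigma$ we put $\Delta S:=S(\rho)-S(\sigma)$, which may have either sign, and study
\begin{equation}
\Sigma~:=~\min\{\beta\Delta Q-\Delta S~|~U\text{ unitary},~\rho'_S=\sigma\}~.
\end{equation}
The target must be reached exactly, and $\Sigma=\infty$ if this is impossible. As in \cite{rw}, no locality or speed is demanded of $U$.

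The states $\rho$ and $\sigma$ are always fixed and of full rank. The target may be arbitrarily close to a pure state; an exactly pure one is unreachable \cite[Section 3.3]{rw}. Along a sequence of reservoirs we write $\Sigma_n$, and often omit the index on other quantities.

\subsection{Differences to previous works}
Lower bounds on $\Sigma$ involving the heat capacity appear in \cite[Section 4.2]{rw} and \cite{tsl}. Richens, Alhambra and Masanes \cite{ram} replace the spectrum by a Gaussian density of states. In that model they obtain the lower bound $(\Delta S)^2/2C$, attain it for a maximally mixed target, and leave general transformations open. The expression in (\ref{introchain}) is thus theirs; our contribution is that it is the optimum for actual Hamiltonians and all pairs of full-rank states. For a maximally mixed initial state their formula also contains the varentropy of the target, and is attained by operations independent of the reservoir energy. Our processes do depend on that energy, and the additional term is absent from the optimum.

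Jak\v si\'c and Pillet \cite{jp} saturate Landauer's bound with infinite reservoirs under ergodicity assumptions. Collision models with specially chosen auxiliaries are optimized in \cite{taranto,ms}. Optimal erasure with a given reservoir by rearranging eigenvalues is studied in \cite{mmo}, and Section \ref{secvar} builds on the same idea. The weighted counting function of Section \ref{secfisher} is the spectral functional of \cite{hs}.

The Berry--Esseen theorem for quantum lattice systems \cite{bc} controls energy windows that grow with $n$, while we need windows smaller than $n^{-1/2}$. For classical spins, local limit theorems follow by conditioning \cite{dt}. In its place we use quasi-local operators that annihilate the purified thermal state. Such operators are known from the preparation of thermofield double and Gibbs states \cite{cfhl,ckg}.

\subsection{Notation}
Logarithms are natural, $S(\cdot)$ is the von Neumann entropy and $D(\cdot\|\cdot)$ the relative entropy. We write $\av A=\tr{\tau A}$. The eigenvalues of $\tau$ are $\tau_1\geq\dots\geq\tau_d$. The random variable $X$ takes the value $X_r:=-\log\tau_r$ with probability $\tau_r$; up to a constant it is $\beta$ times the energy. For a system state $\nu$ we define $Y_\nu$ in the same way, independent of $X$, so that $\E Y_\nu=S(\nu)$. The \emph{heat capacity} and the characteristic function of the energy are
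\begin{equation}
C~:=~{\rm var}(X)~,\qquad\phi(t)~:=~\av{e^{it\beta H}}~,
\end{equation}
and $|\phi(t)|^2$ is the \emph{spectral form factor}. The letters $c$ and $K$ denote positive constants independent of $n$, which may change from line to line. A term $O(n^{-\infty})$ decays faster than every power of $n$.

\section{The least heat for a given reservoir}\label{secvar}

\subsection{A variational formula}
Fix an eigenbasis $|s\rangle$ of $\sigma$, with eigenvalues $q_s$, and let $\kappa$ be any full-rank state diagonal in it. List the eigenvalues of $\rho\otimes\tau$ and of $\kappa\otimes\tau$ in decreasing order as $a_i=e^{-x_i}$ and $b_i=e^{-y_i}$. With $\delta_i:=y_i-x_i$, define
\begin{equation}\label{defD}
\Dd(\kappa)~:=~\sum_ia_i\log\frac{a_i}{b_i}~=~\sum_ia_i\left(\delta_i-1+e^{-\delta_i}\right),\qquad G(\kappa)~:=~\Dd(\kappa)-D(\sigma\|\kappa)~.
\end{equation}
If $\rho,\kappa\geq\theta\one$, then $a_i$ and $b_i$ both lie between $\theta\tau_{\lceil i/m\rceil}$ and $\tau_{\lceil i/m\rceil}$, so that
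\begin{equation}\label{bounded}
|\delta_i|~\leq~\log(1/\theta)~.
\end{equation}
The next result shows that $\Sigma$ equals $\max G$ up to an error controlled by $\tau_1$.

\begin{proposition}[Variational formula]\label{propvar}
Writing $\kappa_s\propto e^{-\lambda_s}$, the function $G$ is concave in $\lambda\in\R^m$, and
\begin{equation}\label{varlower}
\Sigma~\geq~\sup_\kappa G(\kappa)~\geq~\Dd(\sigma)~.
\end{equation}
Conversely, let the supremum be attained at $\kappa$, let $\rho,\kappa\geq\theta\one$, and let $h\leq d/2$ satisfy
\[
p~:=~\theta^2\Big(\frac1{m^2}\sum_{r\leq h}\tau_r-\tau_1\Big)-\frac1\theta\sum_{h<r\leq2h}\tau_r~\geq~m\tau_1~.
\]
Then
\begin{equation}\label{varupper}
\Sigma~\leq~G(\kappa)+2m\tau_1\log\frac1\theta+\frac{m\tau_1}{\theta p}\sum_{r\leq h}\tau_r(X_{2h}-X_r)~.
\end{equation}
\end{proposition}
\begin{proof}
Let $P$ be the convex hull of all arrangements of the $a_i$ into an array $v(s,r)$. By Schur's theorem the diagonal of any $\rho'_{SR}$ lies in $P$. Put $v_S(s):=\sum_rv(s,r)$ and $\ell(v):=\sum_{s,r}v(s,r)X_r-S(\tau)-\Delta S$, so that $\ell(v)=\beta\Delta Q-\Delta S$ for a process with diagonal $v$. The rearrangement inequality gives
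\begin{equation}\label{lagrange}
G(\kappa)~=~\min_{v\in P}\Big\{\ell(v)+\sum_s\lambda_s\big(v_S(s)-q_s\big)\Big\}~.
\end{equation}
This proves concavity and (\ref{varlower}).

For the converse take $\lambda_s=-\log\kappa_s$. By linear programming duality, $G(\kappa)$ is the minimum of $\ell$ on $\{v\in P\,|\,v_S=q\}$. Let $v^*$ be an extreme point of this set attaining the minimum. There are $m-1$ constraints, so $v^*$ lies in the relative interior of a face of $P$ of dimension at most $m-1$. Every face of $P$ is a product of smaller polytopes of the same kind, and a factor with $k$ coordinates is either a point or has dimension $k-1$. Hence at most $2m$ coordinates vary on our face, and any of its vertices $v$ satisfies $\|v_S-q\|_1\leq2m\tau_1$.

As $v^*$ minimizes (\ref{lagrange}), so does $v$. Thus $\ell(v)\leq G(\kappa)+2m\tau_1\log(1/\theta)$, and $v$ is ordered like $\kappa_s\tau_r$. By (\ref{bounded}) the latter implies $\theta^2\tau_r\leq v(s,r)\leq\tau_r/\theta$. Some unitary produces the diagonal state $v$. It remains to move a total probability of at most $m\tau_1$ between system levels.

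Distribute the indices $r\leq h$ cyclically over $m^2$ classes labelled by pairs $(s,s')$. The $\tau$-weights of the classes differ by at most $\tau_1$. For all $r$ in class $(s,s')$, rotate $|s,r\rangle$ towards $|s',r+h\rangle$ by a common angle $\vartheta_{ss'}$. These rotations act on orthogonal planes, and the coherences they create affect neither $\rho'_S$ nor $\Delta Q$. A full swap would move probability at least $p$ from $s$ to $s'$. So the marginal becomes exactly $\sigma$ for suitable angles with $\sin^2\vartheta_{ss'}\leq m\tau_1/p$. The index $r$ adds at most $\sin^2\vartheta_{ss'}\,v(s,r)(X_{r+h}-X_r)$ to $\beta\Delta Q$, which gives (\ref{varupper}).
\end{proof}

\subsection{Two lower bounds}
\begin{proposition}[Revivals and narrow peaks cost heat]\label{proplower}
For every reservoir and every $t\in\R$,
\begin{equation}\label{sffbound}
\Sigma~\geq~\frac{|\phi(t)|^2}{2(1+t^2)}\,\Big|\tr{\rho^{1-it}}-\tr{\sigma^{1-it}}\Big|^2~.
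\end{equation}
Furthermore, there is $c>0$, depending only on $\rho$ and $\sigma$, such that every $1$-Lipschitz function $\psi:\R\to\R$ satisfies
\begin{equation}\label{crbound}
\Sigma~\geq~c\,\frac{\big(\E\psi(X+Y_\rho)-\E\psi(X+Y_\sigma)\big)^2}{1+\E\psi(X)^2}~.
\end{equation}
In particular, $\Sigma\geq c(\Delta S)^2/(1+C)$.
\end{proposition}
\begin{proof}
Take $\kappa=\sigma$. We have
\[
|\phi(t)|\,\Big|\tr{\rho^{1-it}-\sigma^{1-it}}\Big|~=~\Big|\sum_i(a_i^{1-it}-b_i^{1-it})\Big|~\leq~\sqrt{1+t^2}\,\|a-b\|_1~,
\]
so (\ref{sffbound}) follows from (\ref{varlower}) and Pinsker's inequality. The difference in (\ref{crbound}) equals $\sum_i(a_i\psi(x_i)-b_i\psi(y_i))$. By (\ref{bounded}) its modulus is at most $K\sum_ia_i|\delta_i|(1+|\psi(x_i)|)$, and $\sum_ia_i\delta_i^2\leq K\Dd(\sigma)$. Now apply Cauchy--Schwarz. The last claim is the case $\psi(x)=x-\E X$.
\end{proof}

\begin{example}[Classical Ising reservoirs]\label{exising}
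The zero-field Ising model with coupling $J$ has all its energy differences in $2J\Z$, so $|\phi(t)|=1$ at $t=\pi/(\beta J)$. Unless the two traces in (\ref{sffbound}) agree at this $t$, the excess heat is bounded below independently of $n$. This holds in every dimension and at every temperature, including the critical one.
\end{example}

\section{Finite-size corrections from the Fisher information}\label{secfisher}
\begin{theorem}[Fisher information law]\label{thmfisher}
Consider a sequence of reservoirs, numbers $w=w_n\to\infty$ and $\gamma>0$ such that
\begin{enumerate}
\item[(R1)] $(X-\E X)/w$ converges in distribution and has bounded eighth moments,
\item[(R2)] $|\phi(t)|\leq K(1+w|t|)^{-8}$ for all $|t|\leq w^{1+\gamma}$.
\end{enumerate}
Then the limit distribution has a density $f$ with finite Fisher information $\cI=\int_{f>0}f'^2/f$, and for any fixed full-rank states $\rho,\sigma$,
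\begin{equation}
\Sigma_n~=~\frac{\cI\,(\Delta S)^2+o(1)}{2w_n^2}~.
\end{equation}
\end{theorem}

The range of times in (R2) is essentially the natural one: by (\ref{sffbound}), a full revival at a time $t\ll w$ forces $\Sigma\gg w^{-2}$ unless the two traces nearly agree. The Cram\'er--Rao inequality gives $\cI/w^2\geq(1-o(1))/C$, with asymptotic equality only for Gaussian $f$.

\subsection{Counting the energy levels}
Assume (R1) and (R2). For a state $\nu\geq\theta\one$, let $N_\nu(x)$ be the number of eigenvalues of $\nu\otimes\tau$ that are at least $e^{-x}$. The one-dimensional state $\nu=1$ is allowed. Put $x_0:=\E X$, $\eta:=w^{-1-\gamma/2}$ and $\Omega(u):=(1+|u|)^{-4}$.

\begin{lemma}[Smoothness of the counting function]\label{lemcount}
There are densities $f_n$ converging to $f$ uniformly together with two derivatives, such that
\begin{equation}\label{glaeser}
f_n(u)\leq K\Omega(u)~,\qquad f_n'(u)^2\leq K\Omega(u)f_n(u)~.
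\end{equation}
For $x=x_0+wu+z$, uniformly in $|u|\leq w$, bounded $z$ and $\nu\geq\theta\one$,
\begin{equation}\label{expansion}
we^{-x}N_\nu(x)~=~\big(1+O(\eta)\big)f_n(u)+\frac{z-S(\nu)-1}{w}\,f_n'(u)+O\big(\Omega(u)w^{-2}\big)~.
\end{equation}
At a fixed $u$ with $f(u)=f''(u)=0$, both statements hold for large $n$ with any $\varepsilon>0$ in place of $\Omega(u)$. Finally, $\tau_1=O(\eta w^{-2})$.
\end{lemma}
\begin{proof}
Let $Z$ be an independent random variable with a Schwartz density whose Fourier transform is supported in $[-1,1]$. Put $\widetilde X:=X+w^{-1-\gamma}Z$, and let $f_n$ be the density of $(\widetilde X-x_0)/w$. By (R2) its Fourier transform is bounded by $K(1+|v|)^{-8}$ on all of $\R$, and by (R1) it converges pointwise. So $f$ exists, and $f_n\to f$ uniformly with six derivatives.

On $[u-1,u+1]$ the integral of $f_n$ is at most $K(1+|u|)^{-8}$, by (R1). The interpolation inequality $\|f_n\|_{C^2}\leq K\|f_n\|_{L^1}^{4/7}\|f_n\|_{C^6}^{3/7}$ on this interval bounds $f_n$, $|f_n'|$ and $|f_n''|$ there by $M:=K\Omega(u)$. Inserting $s=-f_n'(u)/M$ into
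\[
0~\leq~f_n(u+s)~\leq~f_n(u)+sf_n'(u)+Ms^2/2
\]
gives (\ref{glaeser}). In particular $\cI<\infty$.

Now observe that
\[
F(x)~:=~e^{-x}N_\nu(x)~=~\E\big[e^{-(x-X-Y_\nu)}\,\one_{X+Y_\nu\leq x}\big]~.
\]
Let $\widetilde F$ be the same expectation with $\widetilde X$ in place of $X$. Since $|\widetilde X-X|\leq\eta$ except with probability $O(w^{-\infty})$,
\begin{equation}\label{sandwich}
e^{-2\eta}\widetilde F(x-\eta)-O(w^{-\infty})~\leq~F(x)~\leq~e^{2\eta}\widetilde F(x+\eta)+O(w^{-\infty})~.
\end{equation}
The function $\widetilde F$ is the density of $\widetilde X+Y_\nu+\mathcal E$, where $\mathcal E$ is an independent exponential variable of mean one. Hence $w\widetilde F(x)=\E f_n(u+(z-Y_\nu-\mathcal E)/w)$. Taylor's formula, with $\Omega(u+s)\leq\Omega(u)(1+|s|)^4$, gives (\ref{expansion}).

If $f(u)=f''(u)=0$, then $f_n(u),f_n'(u)\to0$, and $|f_n''|\leq\varepsilon$ on a fixed neighbourhood of $u$ for large $n$. So we may take $M=\varepsilon$ above, and the last error term in (\ref{expansion}) is $o(w^{-2})$.

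Lastly let $\nu=1$. Then $F$ vanishes to the left of $X_1$, and $F(X_1)\geq\tau_1$. Since $|\widetilde F'|\leq Kw^{-2}$, the two sides of (\ref{sandwich}) give $\tau_1=O(\eta w^{-2})$.
\end{proof}

\begin{lemma}[Cost of sorting]\label{lemsort}
If $\kappa_n\to\kappa$ and $\kappa$ has full rank, then
\[
w^2\Dd(\kappa_n)~\to~\tfrac12\,\cI\,\big(S(\rho)-S(\kappa)\big)^2~.
\]
\end{lemma}
\begin{proof}
Call $\{i\,|\,0\leq x_i-x_0-wu<1\}$ the \emph{cell} of $u$. By (\ref{defD}),
\[
w^2\Dd(\kappa_n)~=~\int_\R I_n(u)\,du~,\qquad I_n(u)~:=~w^3\sum_{i\in\text{cell}}a_i\left(\delta_i-1+e^{-\delta_i}\right).
\]
The region $|u|>w$ contributes $O(w^{-6})$, by (R1) and (\ref{bounded}). Let $|u|\leq w$. By (\ref{glaeser}) and (\ref{expansion}), the weight of the cell satisfies
\begin{equation}\label{cell}
w\sum_{i\in\text{cell}}a_i~\leq~K\big(f_n(u)+\Omega(u)w^{-2}\big)~.
\end{equation}

The index $i$ lies between $N_\rho(x_i)$ and the left limit of $N_\rho$ at $x_i$, and likewise for $N_{\kappa_n}$ at $y_i$. Therefore $wie^{-x_i}$ and $wie^{-y_i}$ both obey (\ref{expansion}). Subtracting,
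\begin{equation}\label{difference}
wie^{-x_i}\big(e^{-\delta_i}-1\big)~=~O(\eta)f_n(u)+\frac{\delta_i+S(\rho)-S(\kappa_n)}{w}f_n'(u)+O\big(\Omega(u)w^{-2}\big)~.
\end{equation}
Let $K_0$ be a large constant. If $f_n(u)\geq K_0\Omega(u)w^{-2}$, then $wie^{-x_i}\geq f_n(u)/2$, and (\ref{difference}) gives $\delta_i^2\leq K\eta^2+K\Omega(u)/(w^2f_n(u))$. Otherwise we use only (\ref{bounded}). In both cases (\ref{cell}) and $w\eta\to0$ give $I_n(u)\leq K\Omega(u)$, an integrable bound.

If $f(u)>0$, then $we^{-x}N_\rho(x)\to f(u)$ uniformly on the cell. Integration by parts shows that the left side of (\ref{cell}) tends to $f(u)$. By (\ref{difference}), $w\delta_i\to-(S(\rho)-S(\kappa))f'(u)/f(u)$ uniformly on the cell. Thus
\[
I_n(u)~\to~\tfrac12\big(S(\rho)-S(\kappa)\big)^2f'(u)^2/f(u)~.
\]
If $f(u)=f''(u)=0$, the previous paragraph with $\varepsilon$ in place of $\Omega(u)$ gives $I_n(u)\to0$. The remaining zeros of $f$ are isolated. Dominated convergence finishes the proof.
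\end{proof}

\subsection{Attaining the correction}
\begin{proof}[Proof of Theorem \ref{thmfisher}]
The lower bound follows from (\ref{varlower}) and Lemma \ref{lemsort}.

By the same lemma, $G(\kappa)\to-D(\sigma\|\kappa)$ for each $\kappa$. The functions are concave in $\lambda$, so the convergence is locally uniform. The limit has its only maximum at $\sigma$. Hence $G$ has a maximizer $\kappa_n$ for large $n$, and $\kappa_n\to\sigma$. Lemma \ref{lemsort} gives $G(\kappa_n)\leq\Dd(\kappa_n)=(\cI(\Delta S)^2+o(1))/2w^2$.

It remains to bound the other terms in (\ref{varupper}). Fix $u$ with $f(u)>0$, and put $x:=x_0+wu$ and $h:=N_1(x)$. By (\ref{expansion}), $N_1(x+1)/h\to e>2$. So $2h\leq d$ and $X_{2h}\leq x+1$ for large $n$. Moreover,
\[
\sum_{r\leq h}\tau_r~\to~\int_{-\infty}^uf~>~0~,\qquad\sum_{h<r\leq2h}\tau_r~\leq~he^{-x}~\to~0~.
\]
Thus $p$ stays bounded away from zero. The sum in (\ref{varupper}) is $O(w)$ by (R1). The error is therefore $O(w\tau_1)=O(\eta/w)=o(w^{-2})$.
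\end{proof}

\subsection{Non-interacting reservoirs}
By Perron's theorem on algebraic numbers \cite[Ch.~V]{cassels}, $\max_{k=1,2,3}\dist(2^{k/4}l,\Z)\geq c|l|^{-1/3}$ for all integers $l\neq0$. A qubit with gap $\omega/\beta$ contributes a factor of at most $\exp(-c\,\dist(t\omega/2\pi,\Z)^2)$ to $|\phi(t)|$. Take $l$ to be the integer nearest to $t/2\pi$. Then $n$ qubits for each of the four values $\omega=2^{k/4}$, $k=0,\dots,3$, give
\begin{equation}\label{dioph}
|\phi(t)|~\leq~\exp\big(-cn\min\{t^2,|t|^{-2/3}\}\big)~.
\end{equation}
Let $N(2)=\max_rr(1-r)\log^2\frac{1-r}r\approx0.439$ be the largest heat capacity of a qubit \cite{rw}.

\begin{corollary}[Best non-interacting reservoir]
For fixed full-rank $\rho,\sigma$ with $\Delta S>0$, the infimum of $\Sigma$ over reservoirs of $n$ non-interacting qubits is $(1+o(1))(\Delta S)^2/(2N(2)n)$.
\end{corollary}
\begin{proof}
By \cite[Appendix A]{lp}, $\Sigma\geq nM(\Delta S/n,2)$, where the function $M$ of \cite{rw} satisfies $M(x,2)=x^2/2N(2)+O(x^3)$. Conversely, give each of the four gaps above to $\lfloor\varepsilon n\rfloor$ qubits, and give the others heat capacity $N(2)$. By (\ref{dioph}) and the central limit theorem, Theorem \ref{thmfisher} applies with $w^2=C$ and $\cI=1$. Now let $\varepsilon\to0$.
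\end{proof}

As $\Delta S\to\log2$ the coefficient of $1/n$ approaches $0.547$. For erasing a bit it was previously located between $1/3$ and $\pi^2/8$ \cite{lp,taranto}.

\section{Spin chains as reservoirs}\label{secchain}
Let $H=\sum_{x=1}^{n-1}h_x$, where $h_x$ is the translate to the sites $x,x+1$ of a fixed Hermitian operator. The local dimension is finite but arbitrary. Let $\alpha_t$ be the Heisenberg dynamics and $\omega$ the unique thermal state of the infinite chain. Write $\|A\|_\omega^2:=\omega(A^\dagger A)$ and $E_\ell:=h_1+\dots+h_\ell$. We will need one of two properties of the infinite chain:
\begin{enumerate}
\item[(i)] \emph{Non-recurrence.} Some local $A$ has $\liminf_{t\to\infty}\|\alpha_t(A)-A\|_\omega>0$.
\item[(ii)] \emph{Conduction.} There are $\varepsilon,K>0$ such that for each large $t$ some $\ell\leq Kt$ satisfies $\|\alpha_t(E_\ell)-E_\ell\|_\omega\geq t^\varepsilon$.
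\end{enumerate}
Property (i) holds as soon as the connected autocorrelation function of one non-constant local observable tends to zero. Property (ii) allows for ballistic, diffusive and subdiffusive transport.

\begin{theorem}[Landauer's Principle for spin chains]\label{thmchain}
Fix such a chain, $\beta\in(0,\infty)$ and full-rank states $\rho,\sigma$.
\begin{enumerate}
\item[(a)] Always $\Sigma_n\geq c(\Delta S)^2/n$.
\item[(b)] If (i) or (ii) holds, then $C_n/n$ has a finite positive limit, and
\[
\Sigma_n~=~\frac{(\Delta S)^2}{2C_n}+o(1/n)~.
\]
\item[(c)] Property (ii) holds at every $\beta$ for the spin-$\frac12$ XYZ chain with at least two nonzero couplings, and for the transverse-field Ising chain with nonzero coupling and field.
\end{enumerate}
\end{theorem}

\subsection{Tools}\label{sectools}
We rescale $H$ so that $\beta=1$. On the finite chain $\alpha_z(A)=e^{izH}Ae^{-izH}$; in expressions involving $\omega$, the infinite chain is meant. We use two known facts.

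\emph{Clustering} \cite{araki,bcp}. If $A$ is supported at distance $r$ to the left of $B$, then $|\av{AB}-\av A\av B|\leq Ke^{-cr}\|A\|\|B\|$. If $A$ is supported at distance $r$ from both ends, then $|\av A-\omega(A)|\leq Ke^{-cr}\|A\|$. The constants do not depend on $n$ or the supports. The state $\omega$ is faithful \cite{br}.

\emph{Locality} \cite{lr,br}. Let $A$ be supported in an interval $I$, with $\|A\|\leq1$. For $r\geq K|t|$, the operator $\alpha_t(A)$ changes by at most $K|I|e^{-cr}$ when all terms of $H$ farther than $r$ from $I$ are dropped.

For a fixed width $b>0$, with $b=1$ unless stated otherwise, put
\[
\widehat A~:=~\int g_b(s)\,\alpha_s(A)\,ds~,\qquad g_b(s)=\frac{e^{-s^2/2b^2}}{\sqrt{2\pi}\,b}~.
\]
Then $\alpha_z(\widehat A)=\int g_b(s-z)\alpha_s(A)\,ds$. For $|{\rm Im}\,z|\leq1$ this operator therefore has norm at most $K$, and obeys the same locality estimate with $t={\rm Re}\,z$.

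Equip the operators on the finite chain with the inner product $(B,B'):=\av{B^\dagger B'}$. For $a=\widehat A$, the commutator with $a$ and its adjoint are
\begin{equation}\label{defK}
\cK_aB~=~aB-Ba~,\qquad\cK_a^*B~=~a^\dagger B-B\,\alpha_i(a^\dagger)~.
\end{equation}
We have $\cK_a\one=0$ and $\|\cK_a\|\leq\|a\|+\|\alpha_{-i/2}(a)\|\leq K$.

\subsection{Absence of revivals}
\begin{proposition}[Decay of the spectral form factor]\label{proprevival}
Assume (i) or (ii). There is $\gamma>0$ such that, for every $\delta>0$, $\phi(t)=O(n^{-\infty})$ uniformly for $n^{-1/2+\delta}\leq|t|\leq n^{1/2+\gamma}$.
\end{proposition}

The idea is that $\phi(t)$ is the inner product of $\one$ and $e^{itH}$. The first commutes with everything, while the second fails to commute with observables in many nearly independent places.

\begin{proof}
It suffices to treat $t>0$. We first find $\varepsilon\in(0,1]$ and, for each $t>0$, an operator $A$ with $\|A\|\leq1$, supported on at most $K(1+t)$ consecutive sites, such that
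\begin{equation}\label{moves}
\|\alpha_t(\widehat A)-\widehat A\|_\omega^2~\geq~c\min\{t^2,t^{-1+\varepsilon}\}~.
\end{equation}
Write $\omega(A^\dagger\alpha_t(A))=\int e^{it\lambda}d\mu_A(\lambda)$. The left side of (\ref{moves}) is then $\int|e^{it\lambda}-1|^2e^{-\lambda^2}d\mu_A(\lambda)$.

Under (i), the given $A$ satisfies (\ref{moves}) for large $t$ with $\varepsilon=1$, because $\mu_A$ has arbitrarily small mass outside a large interval. Under (ii), put $E:=E_\ell-\omega(E_\ell)$, $\Theta:=t^{(1+\varepsilon)/2}$ and $A:=E\one_{|E|\leq\Theta}/\Theta$. The moment bounds of Lemma \ref{lemmoments} give $\|E-\Theta A\|_\omega\to0$. Also $\|\widehat E-E\|\leq K$, since $[H,E]$ consists of two boundary terms. Hence $\Theta\|\alpha_t(\widehat A)-\widehat A\|_\omega\geq t^\varepsilon-K$, which is (\ref{moves}) for large $t$.

Both (i) and (ii) exclude periodic dynamics. So for each $t_0>0$ some local $A$ has $\alpha_{t_0}(A)\neq A$. By faithfulness of $\omega$, the above integral is positive for $t$ near $t_0$, and it is at least $ct^2$ for small $t$. Compactness gives (\ref{moves}) for all remaining $t$.

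Now place $N\geq cn/(t+\log^2n)$ translates $A_1,\dots,A_N$ of $A$ in the finite chain, at distance $K(t+\log^2n)$ from each other and from the ends, with $K$ large. Put $a_j:=\widehat A_j$ and
\[
T_j:=\cK_{a_j}^*\cK_{a_j}~,\qquad T:=\sum_jT_j~,\qquad W:=e^{itH}~,\qquad s:=(W,TW)~.
\]
Then $(W,T_jW)=\av{|\alpha_{-t}(a_j)-a_j|^2}$. By locality and clustering, this equals the left side of (\ref{moves}) up to $O(n^{-\infty})$. With $\gamma=\varepsilon/8$ we obtain $s\geq n^c$ throughout the stated range of $t$, for large $n$.

Both $\one$ and $W$ are unit vectors, $T\one=0$, and $\phi(t)=(\one,W)$. The spectral theorem for $T$ therefore gives, for every integer $k\geq1$,
\begin{equation}\label{chebyshev}
|\phi(t)|^2\,s^{2k}~\leq~\big(W,(T-s)^{2k}W\big)~.
\end{equation}

Expand a product $T_{j_1}\cdots T_{j_p}W$ with $p\leq2k$ by (\ref{defK}). This gives boundedly many terms $\pm PWP'$, where $P$ and $P'$ are products of the $a_j$, $a_j^\dagger$ and $\alpha_i(a_j^\dagger)$. We have $(W,PWP')=\av{\alpha_{-t}(P)P'}$. Up to $O(n^{-\infty})$, all factors with index $j$ in this expectation are supported in one interval, and the intervals for different $j$ are at least $\log^2n$ apart. We may thus group the factors by their index and apply clustering. Resumming the terms gives
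\[
(W,T_{j_1}\cdots T_{j_p}W)~=~\prod_j(W,T_j^{p_j}W)+O(n^{-\infty})~,
\]
where $p_j$ counts the occurrences of $j$.

Up to $O(n^{-\infty})$, the right side of (\ref{chebyshev}) is therefore the $2k$-th central moment of a sum of independent random variables with values in $[0,K]$ and total mean $s\geq1$. Rosenthal's inequality bounds it by $K_ks^k$. So $|\phi(t)|^2=O(s^{-k})$ for every $k$.
\end{proof}

\subsection{Proof of Theorem \ref{thmchain}}
\begin{proof}
(a) Lemma \ref{lemmoments} gives $C_n\leq Kn$. Apply Proposition \ref{proplower}.

(b) The dynamics is non-trivial, so $C_n/n$ has a positive limit by Lemma \ref{lemvariance}. Take $w^2=C_n$. Lemmas \ref{lemmoments} and \ref{lemclt} give (R1) with the standard Gaussian limit, for which $\cI=1$. Lemma \ref{lemclt} also gives (R2) for $w|t|\leq n^{1/200}$, and Proposition \ref{proprevival} gives it for the remaining times. Apply Theorem \ref{thmfisher}.

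(c) We follow Mazur's argument \cite{mazur}. The energy current is $j_x:=i[h_{x-1},h_x]$; in the Ising chain we split each field term equally between two bonds. In both models the total current is conserved \cite{znp,gm}, that is, $i[H,j_x]=k_x-k_{x+1}$ for the translates $k_x$ of a local operator. Under the stated conditions it is a nonzero combination of Pauli strings. Write $\omega(A;B)$ for the connected correlation. Lemma \ref{lemvariance} gives $\chi:=\sum_x\omega(j_x;j_1)>0$, and conservation gives $\sum_x\omega(j_x;\alpha_s(j_1))=\chi$ for all $s$.

Let $\ell=\lfloor Kt\rfloor$ with $K$ large, and $Q:=\sum_{|x|\leq\ell/2}(j_x-\omega(j_x))$. We have
\[
\alpha_t(E_\ell)-E_\ell~=~\int_0^t\alpha_s(j_1-j_{\ell+1})\,ds~.
\]
For $0\leq s\leq t$ and $|x-y|\geq\ell/4$, locality and clustering give $|\omega(j_x;\alpha_s(j_y))|\leq Ke^{-c|x-y|}$. Hence $\omega\big(Q(\alpha_t(E_\ell)-E_\ell)\big)=\chi t+o(1)$. Since $\|Q\|_\omega=O(\sqrt t)$, Cauchy--Schwarz gives $\|\alpha_t(E_\ell)-E_\ell\|_\omega\geq c\sqrt t$.
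\end{proof}

\section{A reservoir with coexisting phases}\label{secplane}
Theorem \ref{thmfisher} yields a correction of order $1/n^2$ if the energy is spread smoothly over a range of order $n$. A freely moving interface between phases of different energy density provides such a spread.

Consider the $n=L^2$ sites of $\Z_L\times\{1,\dots,L\}$. A \emph{layer of type} $g\in\{2,3\}$ has $g+1$ states per site: one with spin $s_x=-1$ and $g$ with spin $s_x=+1$. Its Hamiltonian, a spin-crossover model \cite{wp}, is given by
\begin{equation}\label{layer}
\beta H~=~-J\sum_{\langle xy\rangle}s_xs_y+\frac{\log g}2\sum_xs_x~.
\end{equation}
This is the \emph{periodic} case. In the \emph{antiperiodic} case we reverse the sign of $J$ on the bonds joining column $L$ to column $1$. At inverse temperature $\beta$ the last term of (\ref{layer}) cancels the degeneracy. So the spins are distributed as in the zero-field Ising model, although the two phases have different energies.

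Our reservoir consists of $25$ uncoupled layers of each type, together with the four free qubits of (\ref{dioph}) at every site. We have not tried to economize on the local dimension. The interaction is classical, nearest-neighbour and translation-invariant apart from the boundary condition. It does not depend on $n$, $\rho$ or $\sigma$.

\begin{theorem}[Optimal order with local interactions]\label{thmplane}
Let $J$ be a sufficiently large constant, $m_*$ the spontaneous magnetization of the Ising model, and $\rho,\sigma$ fixed full-rank states.
\begin{enumerate}
\item[(a)] In the antiperiodic case,
\[
\Sigma_n~=~\frac{\cI\,(\Delta S)^2+o(1)}{2n^2}~.
\]
Here $\cI<\infty$ is the Fisher information of $\frac{m_*}2\big(\log2\sum_{k=1}^{25}V_k+\log3\sum_{k=26}^{50}V_k\big)$, with $V_k$ independent and uniform on $[-1,1]$.
\item[(b)] In the periodic case the heat capacity is asymptotically three times that in (a), both being of order $n^2$. Nevertheless $\Sigma_n\geq c/n$ for large $n$ if $\Delta S\neq0$.
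\end{enumerate}
\end{theorem}

For $\Delta S\neq0$, Proposition \ref{proplower} shows that no reservoir with $\|H\|=O(n)$ improves on the order in (a). The proof uses the following description of one layer, which we derive in Appendix \ref{appising}.

\begin{lemma}[Low-temperature structure]\label{lemising}
For large $J$, outside an event of probability $O(n^{-2})$, one can write $s_x=\bar s_x\epsilon_x$ with signs $\bar s_x,\epsilon_x$ as follows.
\begin{enumerate}
\item[(1)] The configurations $\bar s$ and $-\bar s$ are equally likely. The set $\Gamma$ of unsatisfied bonds of $\bar s$ is empty in the periodic case. In the antiperiodic case it lies within $L^{2/3}$ cyclically consecutive columns, and its law is invariant under horizontal translations.
\item[(2)] For a site or bond $A$ put $\epsilon_A:=\prod_{x\in A}\epsilon_x$. Conditionally on $\bar s$,
\[
|{\rm cov}(\epsilon_A,\epsilon_{A'})|\leq Ke^{-c\,\dist(A,A')}~,\qquad|\E\epsilon_A-m_A|\leq Ke^{-c\,\dist(A,\Gamma)}~.
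\]
The numbers $m_A$ are non-random and invariant under horizontal translations. Their average $m_L$ over the sites of a column lies in $[\frac12,1]$ and tends to $m_*$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thmplane}]
(a) We check (R1) and (R2) with $w=n$ and $\gamma=1/4$. By Lemma \ref{lemising}, the bond energy per site of a layer concentrates. The interface $\Gamma$ has a uniformly distributed position, and $\bar s$ takes opposite values on its two sides. So the magnetization per site converges in distribution to $m_*V_1$. Since $\|H\|=O(n)$, this gives (R1) with the stated limit.

By (\ref{dioph}), the free qubits alone give $|\phi(t)|\leq n^{-18}$ for $K\sqrt{\log n}/L\leq|t|\leq n^{5/4}$. It remains to prove $|\phi(t)|\leq Kv^{-8}$ for $v:=n|t|$ between $1$ and $KL\sqrt{\log n}$.

Let $\phi_g$ be the characteristic function of one layer, and $M_j$ the sum of the spins in its first $j$ columns. Extend the spins antiperiodically and translate them by $j$ columns. This preserves their law and their bond energy, and changes the magnetization by $-2M_j$. Averaging over $0\leq j<r$, where $r\leq L$, gives
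\[
|\phi_g(t)|~\leq~\E\,\Big|\frac1r\sum_{j=0}^{r-1}e^{-itM_j\log g}\Big|~.
\]
Except with probability $O(r/L+L^{-1/3})$, the interface is at distance at least $\sqrt L$ from the first $r$ columns. Then $\bar s$ is a constant $\pm1$ on these columns, and Lemma \ref{lemising} gives $\E|M_j\mp jLm_L|\leq K\sqrt{rL}$ conditionally on $\bar s$. Summing the geometric series, with $\vartheta:=|t|Lm_L$,
\begin{equation}\label{sweep}
|\phi_g(t)|~\leq~K\Big(\frac rL+L^{-1/3}+|t|\sqrt{rL}\Big)+\frac2{r\,|1-e^{i\vartheta\log g}|}~.
\end{equation}

Choose $r=\lceil Lv^{-2/3}\rceil$. If $v\leq L$, then $v/2L\leq\vartheta\leq1$, and (\ref{sweep}) is at most $Kv^{-1/3}$. If $v>L$, then $\frac12\leq\vartheta\leq K\sqrt{\log n}$. Suppose that $\vartheta\log2$ and $\vartheta\log3$ lie within $\varepsilon<\frac14$ of $2\pi l$ and $2\pi l'$, with integers $l,l'$. Then $1\leq l\leq K\sqrt{\log n}$. As $3^l$ and $2^{l'}$ are distinct integers,
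\[
\varepsilon~\geq~|l\log3-l'\log2|~\geq~c\,3^{-l}~=~L^{-o(1)}~.
\]
So (\ref{sweep}) is at most $L^{-1/3+o(1)}$ for at least one of the two types. There are $25$ layers of that type and $25/3>8$, which proves (R2).

(b) The rescaled energy now has the same limit with $V_k$ uniform on $\{-1,1\}$. This triples the variance.

Condition on the signs $\bar s$ of all layers. By Lemma \ref{lemising}, $X$ then has variance $O(n)$. Up to a common constant its mean is $\frac12nm_L(k\log2+k'\log3)$, with integers $|k|,|k'|\leq25$. Distinct means are thus at least $cn$ apart. Choose a $1$-Lipschitz $\psi$ with $\psi(x)=x-\mu$ within distance $cn/4$ of each such mean $\mu$. Then $\E\psi(X)^2=O(n)$ and $\E\psi(X+Y_\rho)-\E\psi(X+Y_\sigma)\to\Delta S$. Apply (\ref{crbound}).
\end{proof}

\section{Open questions}
We have verified the hypothesis of Theorem \ref{thmchain}(b) only for chains with a conserved energy current. One expects both (i) and (ii) for generic non-integrable chains, but we have no proof of this.

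It is also open whether (\ref{introchain}) holds for generic interacting quantum systems on squares or cubes, away from phase transitions. There the light cone reaches the boundary no later than at times of order $\sqrt n$, so the method of Proposition \ref{proprevival} does not cover the range in (R2).

Finally, our optimal unitaries rearrange the energy eigenstates of the whole reservoir. It would be valuable to know whether the same corrections can be attained by local controls in polynomial time, and how they change when the target approaches a pure state as $n$ grows.

\appendix
\section{Energy fluctuations of spin chains}
We use the conventions of Section \ref{sectools} and write $\bar h_x:=h_x-\av{h_x}$.

\begin{lemma}[Moments]\label{lemmoments}
For every set $I$ of bonds and every integer $k\geq1$, $\av{(\sum_{x\in I}\bar h_x)^{2k}}\leq K_k|I|^k$. The same holds in the state $\omega$.
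\end{lemma}
\begin{proof}
Expand the moment into truncated correlation functions, keeping the order of the operators within each. By clustering, a truncated function decays exponentially in the largest gap between its points. Its sum over points in $I$ is therefore $O(|I|)$. One-point functions vanish, so each term of the expansion has at most $k$ factors.
\end{proof}

\begin{lemma}[Positive susceptibility]\label{lemvariance}
Let $q_x$ be the translates of a local Hermitian operator, with $\sum_x[A,q_x]\neq0$ for some local $A$. Then $\frac1n{\rm var}(\sum_xq_x)\to\sum_x\omega(q_x;q_0)>0$.
\end{lemma}
\begin{proof}
Convergence follows from clustering. By locality we can choose the width $b$ so small that $\sum_x[\widehat A,q_x]\neq0$. Let $Q$ be the centred sum of the $q_x$ in the finite chain. For $n/4\leq y\leq3n/4$, let $a_y$ be the smoothed translate of $A$ to $y$, and put $B_y:=\cK_{a_y}^*\cK_{a_y}Q$. Faithfulness of $\omega$ gives
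\[
\sum_y(Q,B_y)~=~\sum_y\av{|[a_y,Q]|^2}~\geq~cn~.
\]
By (\ref{defK}), $B_y$ is bounded and exponentially localized near $y$, and $\av{B_y}=(\one,B_y)=0$. Clustering gives $\av{|\sum_yB_y|^2}\leq Kn$. Cauchy--Schwarz now yields $\av{Q^2}\geq cn$.
\end{proof}

\begin{lemma}[Central limit theorem with a rate]\label{lemclt}
If $w^2=C_n\geq cn$, then for all $v\in\R$,
\[
\big|\av{e^{iv(H-\av H)/w}}-e^{-v^2/2}\big|~\leq~K(1+|v|)^4n^{-1/16}~.
\]
\end{lemma}
\begin{proof}
We use the block method, as in \cite{hmh}. Write $\bar H:=H-\av H=B+V$. Here $B=\sum_jB_j$ consists of blocks of $\lfloor n^{1/4}\rfloor$ terms $\bar h_x$, the last possibly shorter, and $V$ collects gaps of $\lceil n^{1/8}\rceil$ terms between them. Lemma \ref{lemmoments} gives $\av{V^2}=O(n^{7/8})$. Since $e^{isH}$ commutes with $\tau$, Duhamel's formula gives $|\av{e^{it\bar H}}-\av{e^{itB}}|\leq|t|\av{V^2}^{1/2}$.

By clustering, $\av{e^{itB}}=\prod_j\av{e^{itB_j}}+O(n^{-\infty})$ and $\sum_j\av{B_j^2}=w^2(1+O(n^{-1/16}))$. Each factor differs from $\exp(-t^2\av{B_j^2}/2)$ by $O(|t|^3n^{3/8}+t^4n^{1/2})$, again by Lemma \ref{lemmoments}. There are $O(n^{3/4})$ factors. Put $t=v/w$ and add the errors.
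\end{proof}

\section{The Ising interface}\label{appising}
Here we prove Lemma \ref{lemising}. The methods are those of \cite{gallavotti,dks}, adapted to our boundary conditions.

\medskip\noindent\emph{Contours.}
Put $y:=e^{-2J}$. The set of unsatisfied bonds meets every plaquette in an even number of bonds. It meets every row, meaning a cycle of horizontal bonds, in an odd number in the antiperiodic case and in an even number in the periodic case. Each such set of $l$ bonds has weight $y^l$ and comes from two spin configurations.

Call two bonds adjacent if they share a plaquette, and call the connected components of the unsatisfied bonds \emph{contours}. A bond has at most six neighbours, so it lies in at most $17^l$ connected sets of size $l$. A contour meets all rows with the same parity, and we call it odd or even accordingly. Odd contours have at least $L$ bonds. Contours with fewer than $L/2$ bonds are \emph{small}.

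An even contour, or a pair of odd ones, can be deleted. So it occurs with probability at most $y^l$, where $l$ is its total size. In the antiperiodic case a given odd contour has probability at most $y^{l-L}$: delete it, and take the symmetric difference of the rest with a fixed straight wall of $L$ bonds. We sum these bounds for small $y$. Outside an event of probability $O(e^{-cL})$, all contours are small, except for one odd contour $\Gamma$ with $|\Gamma|<2L$ in the antiperiodic case. We condition on this event.

A small contour of size $l$ is the boundary of a unique set of sites inside the columns it meets, and these sites are within distance $l+1$ of it. Flipping the spins enclosed by each small contour in turn defines $\bar s$, and we put $\epsilon_x=s_x\bar s_x$. The symmetries claimed in (1) are then clear.

\medskip\noindent\emph{Proof of (2).}
Given $\Gamma$, the small contours form a hard-core gas and may not \emph{touch} $\Gamma$, that is, meet it or be adjacent to it. We use the cluster expansion \cite{kp}. If contours of size $l$ have weights of modulus at most $y^l$ and $y$ is small, the logarithm of the partition function is $\sum_B\Phi(B)$. The sum runs over connected bond sets, $\Phi(B)$ depends only on the weights of contours inside $B$, and $|\Phi(B)|\leq(Ky)^{|B|}$ with an absolute constant $K$. The presence of $\Gamma$ deletes the terms $B$ that touch it.

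The expectation of a product of the $\epsilon_x$ is a ratio of two such partition functions. They differ only in the signs of contours enclosing one of the sites $x$. So only sets $B$ within distance $|B|+1$ of these sites contribute to its logarithm. Sets that are relevant to both $A$ and $A'$, or are relevant to $A$ and touch $\Gamma$, have exponentially small total weight. This gives both estimates, with $m_A$ the expectation in the absence of $\Gamma$. The same series gives $m_x=1-O(y)$, and far from the top and bottom rows it converges to the series for $m_*$.

\medskip\noindent\emph{The width of $\Gamma$.}
The weight of $\Gamma$ is $y^{|\Gamma|}\exp(-\sum_{B\text{ touches }\Gamma}\Phi(B))$. For a bond $e$, and for $B$ touching $\Gamma$, put
\[
y_e:=y\exp\Big(-\sum_{B\text{ touches }e}|\Phi(B)|\Big)~,\qquad\Psi(B):=|\Phi(B)|\cdot\#\{e\in\Gamma\,|\,B\text{ touches }e\}-\Phi(B)\geq0~.
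\]
Then $\Gamma$ is the marginal of a random pair $(\Gamma,\cB)$, where $\cB$ is a collection of connected sets touching $\Gamma$, with the non-negative weight
\[
\prod_{e\in\Gamma}y_e\prod_{B\in\cB}\big(e^{\Psi(B)}-1\big)~.
\]
There is $\zeta=O(y)$ with $y_e\leq\zeta$ and $e^{\Psi(B)}-1\leq\zeta^{|B|}$. All factors are invariant under horizontal translations and reflections.

Call a row a \emph{cut} if it contains exactly one bond of $\Gamma$ and no bond of any $B\in\cB$. Bonds on opposite sides of a row are never adjacent. So the cuts divide $(\Gamma,\cB)$ into pieces, and the weight factorizes over the pieces and the cut bonds.

Suppose a piece has $h$ rows, $h+k$ bonds of $\Gamma$, and sets $B$ of total size $l$. None of its rows is a cut, so $h\leq p:=k+l$. Replace the piece by a straight stack of $h$ horizontal bonds, and translate the rest to fit. The result is an admissible pair whose weight is larger by a factor of at least $\zeta^{-p}$. The original pair can be recovered from the result, the piece and its position.

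There are at most $nK^{p+1}$ choices for the piece and its position, with $K$ absolute. Indeed, its part of $\Gamma$ together with the adjoining cut bonds is connected and has at most $2p+2$ bonds. Given this part, the sum of $34^{-l}$ over all collections touching it is at most $e^{7(2p+2)}$. Hence the probability of a piece with $p\geq\log n$ is at most $Kn\sum_{p\geq\log n}(K\zeta)^p$, which is $O(n^{-2})$ for small $y$.

Reflecting everything above a cut in the vertical axis through its bond preserves the weight and $|\Gamma|$. Given the pieces up to reflection, the horizontal displacements between successive cuts therefore have independent symmetric signs. There are at most $L$ of them, each of size $O(\log n)$. By Hoeffding's inequality, $\Gamma$ lies within $L^{2/3}$ consecutive columns except with probability $O(n^{-2})$. This last event depends only on $\Gamma$, so conditioning on it does not affect (2).\qed

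\end{document}
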